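# Generic Existence and Robust Nonexistence of Equilibria of Economies with Delivery Set-Valued Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-period exchange economies with at least two goods, in which portfolios are unbounded but must satisfy delivery conditions. Agents have smooth, state-independent expected utilities with a common prior and a boundary condition, and each state can be verified by some agent. We prove that equilibria exist for almost all endowments if and only if either no information cell has more states than there are goods, or all agents have the same homothetic spot preferences. In every other case, an open set of endowments has no equilibrium. The weaker equilibria defined through the adherence of the budget maps always exist.

## 1. Introduction

In the model of Arrow and Debreu [1], the goods that an agent may contract for do not depend on prices. This remains true in Radner's economy with private information [16]. When the attainable income transfers depend on spot prices, existence is more delicate. Radner [17] obtained it by bounding portfolios, and Hart [10] showed that it can fail without the bound. Duffie and Shafer [8] proved that such failures are exceptional for real assets. For options, Polemarchakis and Ku [15] found an open set of economies without equilibrium; see also Krasa [13].

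Correia-da-Silva and Hervés-Beloso [5] considered agents who cannot prove which state has occurred, and who therefore receive the cheapest bundle compatible with their information. In [6] they proved that, in a two-period economy with no more states than goods, the full information equilibria are generically equilibria under asymmetric information. Deliveries contingent on prices, a different arrangement, are studied in [2].

Hervés-Beloso and Patriche [11, Section 4.2] express the delivery conditions by a set-valued map $G_i$ with values in the whole portfolio space. They offer it as a motivating example for Yuan's abstract economies [18], in which an equilibrium plan need only belong to the adherence of the constraint map. They do not verify their existence theorems for this example. We ask whether the example has equilibria, and whether the adherence can be dispensed with.

In this paper we answer both questions under assumptions (U) and (V) below: utilities are smooth expected utilities with common weights and a boundary condition, and every state is verified by someone. Equilibria in the sense of the adherence always exist (Theorem 4.1). With $l\ge2$ goods, exact equilibria exist generically **if and only if** every information cell has at most $l$ states or spot preferences are identical and homothetic (Theorem 4.2).

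Sufficiency of the bound on the cells is a routine extension of [6]. The main contribution is necessity, which holds for every information structure and every utility profile in the class. For two agents and small risks, we also bound the proportion of economies with an equilibrium (Corollary 4.1).

The abstracts of the working papers [3, 4] announce existence under standard assumptions for two-period economies with private state verification. We have not been able to compare their formulations with ours. Example 4.1 excludes such a statement for the model defined here. Existence does hold with bounded portfolios, and we claim no priority for that auxiliary fact.

Section 2 describes the cones of deliverable transfers. Section 3 treats a fixed point problem attached to them. Section 4 contains the equilibrium theorems.

## 2. Preliminaries and Notation

We write $\operatorname{co}$ for the convex hull and $\mathbf 1$ for a vector of ones. The *adherence* $\overline T$ of a set-valued map $T$ is the map whose graph is the closure of the graph of $T$.

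Fix $l\ge2$, a set of agents $I=\{1,\dots,n\}$ with $n\ge2$, and a set of states $\Omega=\{1,\dots,m\}$. Agent $i$ has a partition $\mathcal P_i$ of $\Omega$ into *cells*. We assume throughout:

**(V)** For each $s\in\Omega$ there is an agent $i(s)$ with $\{s\}\in\mathcal P_{i(s)}$.

Let $E$ be a Euclidean space of dimension $l-1$, let $S$ be a finite set and let $Z\in E^S$.

**Definition 2.1** A vector $t\in\mathbb R^S$ is *supported at* $s\in S$ if some affine function $a$ on $E$ satisfies $a(Z_s)=t_s$ and $a(Z_r)\ge t_r$ for all $r\in S$. We denote by $K_S(Z)$ the set of vectors supported at every $s\in S$.

A state $s$ is *exposed* in $S$ if $Z_s\notin\operatorname{co}\{Z_r:r\in S,\ r\ne s\}$. It is *interior* in $S$ if $Z_s$ lies in the interior of $\operatorname{co}\{Z_r:r\in S\}$.

**Lemma 2.1**

1) *$K_S(Z)$ is the set of vectors $(\varphi(Z_s))_{s\in S}$ with $\varphi:E\to\mathbb R$ concave. It is a closed convex cone, and it is unchanged when one affine isomorphism is applied to all the $Z_s$.*

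2) *If $s$ is exposed, or if $t_s=\max_r t_r$, then $t$ is supported at $s$.*

3) *If $t$ is supported at $s$ and $Z_s=\sum_r\alpha_rZ_r$ is a convex combination, then $t_s\ge\sum_r\alpha_rt_r$.*

*Proof* For 1), take the minimum of the supporting functions in one direction, and supergradients in the other. The cone is a linear image of a polyhedral cone, hence closed. Affine invariance is clear. For 2), use a large multiple of a strictly separating functional, or a constant function. For 3), evaluate the supporting function at the convex combination. $\square$

**Lemma 2.2** *$\overline{K_S}(Z)$ is the set of vectors supported at every interior state. In particular, it is convex.*

*Proof* Let $(Z^\nu,t^\nu)\to(Z,t)$ with $t^\nu\in K_S(Z^\nu)$. Let $s$ be interior for $Z$, and let $g^\nu$ be the gradient of a function supporting $t^\nu$ at $s$. If $(g^\nu)$ were unbounded, normalization would give a unit vector $g$ with $g\cdot(Z_r-Z_s)\ge0$ for all $r$, which is impossible. So a subsequence of the supporting functions converges, and its limit supports $t$ at $s$.

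Conversely, let $t$ be supported at the interior states. Let $\varphi$ be the minimum of the corresponding affine functions and of the constant $\max_rt_r$. Then $\varphi(Z_s)\ge t_s$ for all $s$, with equality at interior states.

Put $P=\operatorname{co}\{Z_r:r\in S\}$. Let $n_s=0$ if $s$ is interior, and otherwise let $n_s$ be an outward unit normal to $P$ at $Z_s$. Define
$$Z^\varepsilon_s=Z_s+\varepsilon(\varphi(Z_s)-t_s)n_s,\qquad \varphi^\varepsilon=\varphi-\varepsilon^{-1}\operatorname{dist}(\cdot,P).$$
The function $\varphi^\varepsilon$ is concave. As $\varepsilon\downarrow0$, we have $Z^\varepsilon\to Z$ and $\varphi^\varepsilon(Z_s^\varepsilon)=\varphi(Z^\varepsilon_s)-\varphi(Z_s)+t_s\to t_s$. $\square$

*Example 2.1* Let $E=\mathbb R$, $S=\{1,2,3\}$ and $Z_3<Z_1=Z_2$. Then $K_S(Z)=\{t:t_1=t_2\}$, whereas $\overline{K_S}(Z)=\mathbb R^3$.

*Remark 2.1* Let $D\ni0$ be compact and convex, let $V$ be an open ball centred at $0$, and put $K_S^V=(K_S+V)\cap D$. Then $\overline{K_S^V}=(\overline{K_S}+\operatorname{cl}V)\cap D$. One inclusion follows by taking limits, and the other by first multiplying by a scalar less than $1$. Thus $K_S$ is almost w-upper semicontinuous in the sense of [11], and the maps $\overline{K_S^V}$ have nonempty convex values.

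**Definition 2.2** For $Z\in E^\Omega$, let $K_i(Z)\subset\mathbb R^\Omega$ be the product of the cones $K_S(Z|_S)$ over $S\in\mathcal P_i$, and let
$$\mathcal K(Z)=\Big\{T=(T^i)_{i\in I}:\ T^i\in K_i(Z)\text{ for all }i,\ \sum_iT^i=0\Big\}.$$

## 3. A Fixed Point Problem without Solutions

Fix positive numbers $\mu_s$ and $\tau_i$, and vectors $\bar p,b^1,\dots,b^n\in\mathbb R^l$ with $\bar p\cdot b^i=1$. Take $E=\bar p^{\perp}$. Give $(\mathbb R^\Omega)^I$ the inner product
$$\langle T,T'\rangle=\sum_{i,s}\frac{\mu_s}{\tau_i}T^i_sT'^i_s,$$
and let $\Pi_{\mathcal K}$ be the nearest point projection onto a closed convex cone $\mathcal K$. When $\sum_iT^i=0$, define $\Lambda T\in E^\Omega$ by $(\Lambda T)_s=\sum_iT^i_sb^i$.

For data $\rho\in E^\Omega$ and $d\in(\mathbb R^\Omega)^I$, consider the problem
$$T=\Pi_{\mathcal K(\rho+\Lambda T)}\,d.\tag{1}$$
It is a concave regression, as in Hildreth [12], whose design points move with the fitted values. Let $\mathcal N$ be the interior of the set of data for which (1) has no solution.

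For $F\subset\Omega$ with $l$ elements, let $J(F)$ be the set of agents having a cell that properly contains $F$. By (V), $J(F)\ne I$.

**Theorem 3.1** *Let $F\subset\Omega$ have $l$ elements, and put $J=J(F)$ and $\sigma=\sum_{i\notin J}\tau_i$. Suppose that, for some $j\in J$,*
$$v:=b^j-\frac1\sigma\sum_{i\notin J}\tau_ib^i\neq0.$$
*Then $\mathcal N$ is nonempty.*

*Proof* We place one state near a facet of the convex hull of the others. The data will be such that a trade takes place exactly when this state is outside the hull, while the trade itself moves it inside.

*Step 1: the data.* Let $F=\{1,\dots,l\}$. Choose affinely independent points $Z^*_2,\dots,Z^*_l$ in $\{z\in E:v\cdot z=0\}$ with barycentre $0$. Put $Z_1^*=0$, and $Z^*_s=-sv$ for $s>l$.

Let $g_s$ be the value at $Z^*_s$ of the concave function $-(v\cdot z)^2/|v|^4$. Thus $g_s=0$ on $F$ and $g_s=-s^2$ for $s>l$. For $s>l$, the tangent function at $Z_s^*$ is strictly greater than $g_r$ at every $Z_r^*$ with $r\ne s$. Hence there is $\varepsilon>0$ such that, for every configuration $Y$ with $|Y-Z^*|<\varepsilon$:

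(a) every $t$ with $|t-g|<\varepsilon$ is supported at every $s>l$;

(b) if $l\ge3$, the states $2,\dots,l$ are exposed.

These statements hold relative to $\Omega$, and therefore relative to any cell containing the state concerned.

Put $\zeta(t)=t_1-\frac1{l-1}\sum_{s=2}^lt_s$. Define $k\in\mathbb R^\Omega$ by the identity $\sum_s\mu_sk_st_s=\kappa\zeta(t)$, with $\kappa>0$ so small that $|k|<\varepsilon$. Then $k_1>0$, $k_s<0$ for $2\le s\le l$, $k_s=0$ for $s>l$, and $\zeta(k)>0$.

Let $c_j=-1$, $c_i=0$ for $i\in J\setminus\{j\}$, and $c_i=\tau_i/\sigma$ for $i\notin J$. Then $|c_i|\le1$, $\sum_ic_i=0$ and $\sum_ic_ib^i=-v$. Define
$$\Gamma^i_s=\begin{cases}g_s,& i\ne i(s),\\-(n-1)g_s,&i=i(s),\end{cases}\qquad D^i=\Gamma^i+c_ik,\qquad \rho^0_s=\tfrac12k_sv-(\Lambda\Gamma)_s.$$
We have $\sum_i\Gamma^i=\sum_iD^i=0$ and $\zeta(\Gamma^i)=0$. On each cell of $i$ with more than one state, $\Gamma^i$ coincides with $g$. Moreover,
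$$(\rho^0+\Lambda\Gamma)_s=\tfrac12k_sv,\qquad(\rho^0+\Lambda D)_s=-\tfrac12k_sv.\tag{2}$$

*Step 2: a limit of solutions.* Suppose that $\mathcal N=\emptyset$. Then there is a sequence $(\rho^\nu,d^\nu)\to(\rho^0,D)$ such that (1) has a solution $T^\nu$ for the data $(\nu Z^*+\rho^\nu,d^\nu)$. Since $\|T^\nu\|\le\|d^\nu\|$, we may assume that $T^\nu\to T$. Put
$$Y^\nu=Z^*+\nu^{-1}(\rho^\nu+\Lambda T^\nu).$$
Then $Y^\nu\to Z^*$ and $T^\nu=\Pi_{\mathcal K(Y^\nu)}d^\nu$. From now on $\nu$ is large.

There is a unique representation
$$Y_1^\nu=\sum_{s=2}^l\alpha_s^\nu Y^\nu_s+h^\nu v,\qquad\sum_{s=2}^l\alpha^\nu_s=1,$$
and $\alpha_s^\nu\to1/(l-1)$. As $v\cdot Z_s^*=0$ on $F$, taking the scalar product with $v$ gives
$$\nu h^\nu|v|^2\longrightarrow\zeta\big((v\cdot(\rho^0+\Lambda T)_s)_s\big).\tag{3}$$

Let $f^\nu$ be the affine function which vanishes at $Y_2^\nu,\dots,Y_l^\nu$ and satisfies $f^\nu(z+v)=f^\nu(z)+1$. Then $f^\nu(Y_1^\nu)=h^\nu$, and $f^\nu(Y^\nu_s)\to-s$ for $s>l$. Along a subsequence, one of the following two cases holds throughout.

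*Step 3: the case $h^\nu>0$.* We claim that $D\in\mathcal K(Y^\nu)$. The function $f^\nu$ shows that state $1$ is exposed. By (a), (b) and Lemma 2.1, it remains to check support at state $2$ when $l=2$.

If $i\in J$, then $c_i\le0$, so $g+c_ik$ attains its maximum at state $2$. If $i\notin J$, the cell of $i$ containing $2$ either omits $1$ or equals $F$. In both situations $f^\nu$ shows that $2$ is exposed in that cell. The claim follows.

Consequently $\|T^\nu-D\|\le\|d^\nu-D\|\to0$, so $T=D$. By (2), the limit in (3) is negative. This contradicts $h^\nu>0$.

*Step 4: the case $h^\nu\le0$.* Let $i\in J$, and choose $r>l$ in the cell of $i$ that contains $F$. Consider the barycentric coordinates of $Y_1^\nu$ with respect to the affine basis $Y_2^\nu,\dots,Y_l^\nu,Y_r^\nu$. The first $l-1$ tend to $1/(l-1)$. The last is $h^\nu/f^\nu(Y^\nu_r)$, which is nonnegative and tends to $0$. Lemma 2.1, 3) gives, in the limit,
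$$\zeta(T^i)\ge0\qquad(i\in J).$$

The vector $g$ attains its maximum at every state of $F$. Together with (a), this gives $\Gamma\in\mathcal K(Y^\nu)$. Hence $\langle d^\nu-T^\nu,\Gamma-T^\nu\rangle\le0$. Passing to the limit and using $\sum_iT^i=0$, we obtain
$$\|T-\Gamma\|^2\le\langle D-\Gamma,T-\Gamma\rangle=\kappa\sum_{i\in I}\frac{c_i}{\tau_i}\zeta(T^i)=\kappa\sum_{i\in J}\Big(\frac{c_i}{\tau_i}-\frac1\sigma\Big)\zeta(T^i)\le0.$$
Thus $T=\Gamma$. By (2), the limit in (3) is positive. This contradicts $h^\nu\le0$. $\square$

## 4. Application to Equilibrium Theory

### 4.1 The Model of an Economy with Delivery Conditions

There are $l$ goods at the present date, indexed by $s=0$, and in each future state $s\in\Omega$. Consumption plans $x^i$, endowments $e^i$ and prices $p$ belong to $X=\mathbb R^{l(m+1)}_{++}$. We assume:

**(U)** The utility of agent $i$ is $U^i(x)=\sum_{s=0}^m\mu_su^i(x_s)$, with common weights $\mu_s>0$. The function $u^i:\mathbb R^l_{++}\to\mathbb R$ is $C^2$, with strictly positive gradient and negative definite Hessian. It tends to $-\infty$ at every boundary point of $\mathbb R^l_{++}$.

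The delivery map of [11] is
$$G_i(p)=\{y\in\mathbb R^{lm}:\ p_s\cdot y(s)\le p_s\cdot y(r)\text{ whenever }s,r\text{ lie in one cell of }\mathcal P_i\}.$$
In the spirit of [6], portfolios are bought at date $0$, and deliveries are retraded on spot markets. The budget set $B_i(p)$ consists of those $x\in X$ for which some $y\in G_i(p)$ satisfies
$$p_0\cdot(x_0-e_0^i)+\sum_{s\in\Omega}p_s\cdot y(s)\le0,\qquad p_s\cdot(x_s-e^i_s)\le p_s\cdot y(s)\quad(s\in\Omega).\tag{4}$$

**Definition 4.1** A pair $(p,x)\in X\times X^I$ is an *adherent equilibrium* if $\sum_ix^i=\sum_ie^i$ and, for each $i$, we have $x^i\in\overline{B_i}(p)$ and $U^i(x')\le U^i(x^i)$ for all $x'\in B_i(p)$. It is an *equilibrium* if, in addition, $x^i\in B_i(p)$ for each $i$.

The first notion is that of [11, 18], applied to the maps $B_i$.

*Remark 4.1* The vector $p_s$ serves for both the forward and the spot market of state $s$. If the two price vectors were not proportional, agent $i(s)$ would have an arbitrage. At an equilibrium the inequalities (4) are equalities. Agent $i(s)$ may therefore hold $-\sum_{i\ne i(s)}y^i(s)$, so the portfolio markets clear as well.

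Let $C_i(p)=\{(p_s\cdot y(s))_{s\in\Omega}:y\in G_i(p)\}$ be the cone of deliverable transfers. The next lemma restates the observation of [5] that an agent receives the cheapest bundle of a list.

**Lemma 4.1** *Let $\beta\in\mathbb R^l_+\setminus\{0\}$, and regard $q_s=p_s/(\beta\cdot p_s)$ as a point of the hyperplane $\{z:\beta\cdot z=1\}$. Then $w\in C_i(p)$ if and only if $(w_s/(\beta\cdot p_s))_s\in K_i(q)$.*

*Proof* The affine functions on this hyperplane are the functions $z\mapsto z\cdot y$. The delivery conditions say exactly that $z\mapsto z\cdot y(r)$ supports $(q_s\cdot y(s))_s$ at $r$, within the cell of $r$. $\square$

Except in Example 4.1, we take $\beta=\mathbf 1$.

Let $\xi^i(\bar p,W)$ be the demand of $u^i$ at spot prices $\bar p\gg0$ and wealth $W>0$. It is $C^1$, and $\nabla u^i(\xi^i)=\lambda_i\bar p$ with $\lambda_i>0$. Define
$$b^i=\frac{\partial\xi^i}{\partial W},\qquad\tau_i=-\frac{\lambda_i}{\partial\lambda_i/\partial W},\qquad H_i=-\lambda_i\big(\nabla^2u^i(\xi^i)\big)^{-1}.$$
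Here $b^i$ is the marginal propensity to consume and $\tau_i$ is the risk tolerance. The matrix $H_i$ is positive definite. Differentiating the first-order conditions gives
$$\bar p\cdot b^i=1,\qquad H_i\bar p=\tau_ib^i,\qquad\tau_i>0.\tag{5}$$

Spot preferences are *identical and homothetic* when the following holds:

**(H)** There is a function $b$ such that $\xi^i(\bar p,W)=Wb(\bar p)$ for all $i$, $\bar p$ and $W$.

This is the homothetic case of Gorman's aggregation condition [9]. It allows different attitudes to risk.

### 4.2 An Example of an Economy without Equilibrium

*Example 4.1* Let $l=2$, $m=3$ and $\mu_s=1$ for all $s$. Agent 1 has the single cell $\Omega$, and agent 2 verifies every state. Let
$$u^1(x)=\tfrac34\log x_1+\tfrac14\log x_2,\qquad u^2(x)=\tfrac14\log x_1+\tfrac34\log x_2.$$
Agent 1 has the riskless endowment $e^1_s=(1,1)$, $s=0,\dots,3$. The aggregate endowments are $\omega_0=\omega_2=(2,2)$, $\omega_1=(7,8)$ and $\omega_3=(40,2)$.

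Suppose that there is an equilibrium. Agent 2 spends the same amount at each $s$, which we normalize to $1$. Let $z_s$ be the expenditure of agent 1, and put $a_s=z_s/(z_s+3)\in(0,1)$. Market clearing gives
$$p_s=\tfrac14\big((3z_s+1)/\omega_{s1},\ (z_s+3)/\omega_{s2}\big).$$
The relative prices $r_s=p_{s1}/p_{s2}$ are therefore
$$r_1=\tfrac8{21}(1+8a_1),\qquad r_2=\tfrac13(1+8a_2),\qquad r_3=\tfrac1{60}(1+8a_3).$$
In particular, $r_3<\frac12\min(r_1,r_2)$.

Agent 1 maximizes $\sum_{s=0}^3\log z_s$ subject to $\sum_{s=0}^3z_s=p\cdot e^1$ and $(z_1,z_2,z_3)\in C_1(p)$. Hence
$$\sum_{s=1}^3(1/z_s-1/z_0)w_s\le0\qquad(w\in C_1(p)),$$
with equality at $w=(z_1,z_2,z_3)$. The equality gives $4z_0=p\cdot e^1$.

If $r_1\ne r_2$, agent 1 can lower the transfer in the state with the highest relative price, and can raise it in the middle state. So $r_2>r_1$ would give $z_2\le z_0\le z_1$, and then $r_2<r_1$, a contradiction. If $r_1>r_2$, we get $z_1\le z_0\le z_2$. If $r_1=r_2$, then $z_1<z_2$, and $w=\pm(p_{12},p_{22},0)$ gives the same inequalities.

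It follows that $r_2\le r_1\le\frac87r_2$. Thus $r_2=\alpha r_1+(1-\alpha)r_3$ with $\frac79\le\alpha\le1$. By Lemma 4.1 with $\beta=(0,1)$, the vector $(z_s/p_{s2})_s=(32a_1,8a_2,8a_3)$ lies in $K_\Omega(r)$. Hence $a_2\ge3a_1$, and then $r_1\ge r_2$ gives $a_2\le3/104$.

On the other hand, agent 1 owns half of the resources at $s=0$ and $s=2$. Therefore
$$4z_0\ge\tfrac12(1+z_0)+\tfrac12(1+z_2)\ge1+z_0.$$
So $z_2\ge z_0\ge1/3$ and $a_2\ge1/10$, a contradiction.

### 4.3 The Existence of Equilibria

**Theorem 4.1** *Assume (U) and (V). For every $e\in X^I$ there is an adherent equilibrium $(p,x)$ with the following properties:*

1) *for each $i$, $p\cdot x^i=p\cdot e^i$, and the vector $(q_s\cdot(x_s^i-e^i_s))_s$ is supported at every interior state of every cell of $i$;*

2) *it is an equilibrium if, in every cell, each state is interior or exposed for $q$;*

3) *it is an equilibrium if (H) holds.*

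*Proof* We bound portfolios, as in [17], and then remove the bound. Choose $\varepsilon>0$ with $e^i\gg\varepsilon\mathbf 1$ for all $i$. For $R\ge\varepsilon$, define $B_i^R(p)$ by requiring also that $y(s)\in[-R,R]^l$ whenever $\{s\}\notin\mathcal P_i$.

The set $B_i^R(p)$ is convex, contains $e^i$, and lies in $\{x:p\cdot x\le p\cdot e^i\}$. The graph of $B_i^R$ is closed in $X\times X$. Indeed, at a singleton cell only the value $p_s\cdot y(s)$ matters, and (4) bounds this value. We also have
$$x\in B_i^R(p),\quad p^\nu\to p,\quad0<\theta<1\quad\Longrightarrow\quad\theta x\in B_i^R(p^\nu)\text{ for large }\nu.\tag{6}$$
To see this, let $y$ finance $x$. Let $y^\nu(s)$ be a cheapest bundle, at prices $p_s^\nu$, among the $y(r)$ with $r$ in the cell of $s$. Then $y^\nu\in G_i(p^\nu)$ obeys the same bounds, and $p_s^\nu\cdot y^\nu(s)\to p_s\cdot y(s)$. Since $(\theta x,y)$ satisfies (4) strictly, (6) follows.

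By (U), a bounded set of plans with $U^i(x)\ge U^i(e^i)$ has compact closure in $X$. Hence $U^i$ has a unique maximizer $x^i_R(p)$ on $B_i^R(p)$. It is continuous, homogeneous of degree zero, and satisfies $p\cdot x_R^i(p)=p\cdot e^i$.

We next check the boundary behaviour. Let $\mathbf 1\cdot p^\nu=1$, let $p^\nu_{sh}\to0$ for some $s$ and some good $h$, and let $R_\nu\ge\varepsilon$. Take $i=i(s)$, or any $i$ if $s=0$. With $\mathbf 1_{sh}$ the corresponding unit vector, the plan
$$z^\nu=e^i-\varepsilon\mathbf 1+(\varepsilon/p^\nu_{sh})\mathbf 1_{sh}$$
belongs to $B_i^{R_\nu}(p^\nu)$, its net trade serving as portfolio. Suppose that a subsequence of $x^\nu=x^i_{R_\nu}(p^\nu)$ converges. Its limit $x$ lies in $X$, and the affordable plans $(1-p^\nu_{sh})x^\nu+p_{sh}^\nu z^\nu$ tend to $x+\varepsilon\mathbf 1_{sh}$. This contradicts optimality. Thus $|x^\nu|\to\infty$.

We use the following standard result [14, Proposition 17.C.1]. An excess demand function on strictly positive prices has a zero if it is continuous, homogeneous of degree zero and bounded below, satisfies Walras' law, and has its largest coordinate tending to $+\infty$ as prices tend to a nonzero boundary point.

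We obtain market clearing prices $p^R$ with $\mathbf 1\cdot p^R=1$. Along a sequence $R\to\infty$, the prices and allocations converge to some $(p,x)$. The boundary behaviour gives $p\in X$, and individual rationality gives $x^i\in X$. Markets clear, $p\cdot x^i=p\cdot e^i$, and $x^i\in\overline{B_i}(p)$.

Any $x'\in B_i(p)$ lies in some $B_i^{R_0}(p)$. By (6), $U^i(\theta x')\le U^i(x^i)$ for $0<\theta<1$, and so $U^i(x')\le U^i(x^i)$. Thus $(p,x)$ is an adherent equilibrium. Statement 1) follows from Lemmas 4.1 and 2.2. Statement 2) then follows from Lemma 2.1, 2).

Under (H), market clearing makes $\sum_ie_s^i$ a spot demand of agent 1 at prices $p_s^R$. Hence $p_s^R$ is proportional to $\nabla u^1(\sum_ie_s^i)$, and the normalized prices $q$ do not depend on $R$. Since $K_i(q)$ is closed, the limiting transfers are deliverable. This proves 3). $\square$

The next statement applies the idea of [6] cell by cell, with Debreu's parametrization [7].

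**Proposition 4.1** *Assume (U). If every cell has at most $l$ states, an equilibrium exists for almost every $e\in X^I$.*

*Proof* Let $A$ be the set of prices in the open unit simplex for which the vectors $p_s$ of some cell are linearly dependent. It is a null set. For $p\notin A$, every transfer is obtained from a portfolio that is constant on cells, so $B_i(p)$ is the Walrasian budget set.

The Walrasian demands $f^i$ of the $U^i$ are $C^1$, and a Walrasian equilibrium exists for every $e$. Consider the map
$$(p,W,e^2,\dots,e^n)\mapsto\Big(f^1(p,W)+\sum_{i\ge2}\big(f^i(p,p\cdot e^i)-e^i\big),\ e^2,\dots,e^n\Big).$$
It is $C^1$ between manifolds of the same dimension, so the image of $\{p\in A\}$ is null. That image contains every endowment having a Walrasian price in $A$. $\square$

### 4.4 The Characterization of Generic Existence

We now show that problem (1) governs economies with small risks.

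Fix $\bar p\gg0$ with $\mathbf 1\cdot\bar p=1$, and wealths $W_i>0$. Put $\bar x^i=\xi^i(\bar p,W_i)$, and evaluate $b^i$, $\tau_i$ and $H_i$ at $(\bar p,W_i)$. These determine the set $\mathcal N$ of Section 3. For $\eta\in(\mathbb R^{l(m+1)})^I$ and $s\in\Omega$, define
$$d^i_s(\eta)=-\bar p\cdot\eta^i_s,\qquad\rho_s(\eta)=-\sum_i\big(\eta_s^i+d_s^i(\eta)b^i\big)\in\bar p^\perp.$$
The linear map $\eta\mapsto(\rho,d)$ is onto: take $\eta_s^i=-d_s^ib^i-\rho_s/n$. Let $O$ be the inverse image of $\mathcal N$. It is open, and it is nonempty if $\mathcal N$ is.

**Proposition 4.2** *Assume (U), and let $A\subset O$ be compact. There is $\delta_0>0$ such that, for $0<\delta<\delta_0$ and $\eta\in A$, the economy with endowments $e^i_s=\bar x^i+\delta\eta_s^i$ has no equilibrium.*

*Proof* Otherwise there are equilibria $(p,x)$ along a sequence with $\delta\to0$ and $\eta$ converging in $A$. We omit the index of the sequence. After multiplying each $u^i$ by a positive constant, we may assume that $\nabla u^i(\bar x^i)=\bar p$.

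*Step 1: consumption is close to $\bar x$.* The function
$$\Delta_i(z)=u^i(\bar x^i)+\bar p\cdot(z-\bar x^i)-u^i(z)$$
is convex and has a nondegenerate minimum, equal to $0$, at $\bar x^i$. Individual rationality and market clearing give
$$\sum_i\sum_{s=0}^m\mu_s\Delta_i(x_s^i)\le\sum_i\sum_{s=0}^m\mu_s\Delta_i(e_s^i)=O(\delta^2).$$
Therefore $x_s^i=\bar x^i+O(\delta)$.

*Step 2: the spot markets.* Spot optimality allows us to write, for $s=0,\dots,m$,
$$q_s=\bar p+\delta Q_s,\qquad\nabla u^i(x^i_s)=(1+\delta r_s^i)q_s,$$
with $Q_s\in\mathbf 1^\perp$. By Step 1, $Q_s$ and $r^i_s$ are bounded. Expanding the gradient and using (5), we get
$$(x_s^i-\bar x^i)/\delta=-\tau_ir_s^ib^i-H_iQ_s+o(1).$$

Put $t_s^i=q_s\cdot(x_s^i-e_s^i)/\delta$ for $s\in\Omega$. By Lemma 4.1 and market clearing, $t\in\mathcal K(Q)$, where $Q=(Q_s)_{s\in\Omega}$. With $H=\sum_iH_i$, the expansion yields
$$t_s^i=d_s^i(\eta)-\tau_i(r_s^i+b^i\cdot Q_s)+o(1),\tag{7}$$
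$$-\sum_i\eta_s^i=HQ_s+\sum_i\tau_ir_s^ib^i+o(1).\tag{8}$$

*Step 3: the portfolios.* Let $t'\in\mathcal K(Q)$ and $\pi_s=(\mathbf 1\cdot p_s)/(\mathbf 1\cdot p_0)$. Agent $i$ can move $t^i$ slightly towards $t'^i$ and settle the cost at date $0$. Optimality gives
$$\sum_{s\in\Omega}\big[\mu_s(1+\delta r_s^i)-\mu_0(1+\delta r_0^i)\pi_s\big](t'^i_s-t_s^i)\le0.$$
Divide by $1+\delta r^i_0$ and sum over $i$. Coefficients that do not depend on $i$ contribute nothing, because $\sum_i(t'^i-t^i)=0$. Hence
$$\sum_i\sum_{s\in\Omega}\mu_s\frac{r_s^i-r_0^i}{1+\delta r^i_0}(t'^i_s-t_s^i)\le0\qquad(t'\in\mathcal K(Q)).\tag{9}$$

*Step 4: an exact solution of (1).* Let $\tau=\sum_i\tau_i$, $\gamma_s^i=r_0^i+b^i\cdot Q_s$ and $\bar\gamma_s=\tau^{-1}\sum_i\tau_i\gamma_s^i$. Define
$$T_s^i=t_s^i+\tau_i(\gamma_s^i-\bar\gamma_s),\qquad\tilde d^i_s=T_s^i+\tau_i\Big(\frac{r_s^i-r_0^i}{1+\delta r_0^i}+\bar\gamma_s\Big),$$
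$$Z_s=HQ_s+\sum_i\tau_i(r_0^i-\bar\gamma_s)b^i,\qquad\tilde\rho=Z-\Lambda T.$$

Each $T^i_s-t^i_s$ is an affine function of $Q_s$, and these functions sum to zero over $i$. So translation by $T-t$ preserves $\mathcal K(Q)$. Thus $T\in\mathcal K(Q)$, and (9) says that $\langle\tilde d-T,T'-T\rangle\le0$ for all $T'\in\mathcal K(Q)$. That is, $T=\Pi_{\mathcal K(Q)}\tilde d$.

By (5), $\bar p\cdot Z_s=0$. Moreover, $Z_s$ is the image of $Q_s$ under an affine map that does not depend on $s$. Its linear part is
$$z\mapsto H\big(z-(\bar b\cdot z)\bar p\big),\qquad\bar b=H\bar p/\tau.$$
This map is injective on $\mathbf 1^\perp$, since $\bar p\notin\mathbf 1^\perp$. It is therefore an isomorphism from $\mathbf 1^\perp$ onto $\bar p^\perp$, and $\mathcal K(Z)=\mathcal K(Q)$. We conclude that $T$ solves (1) for the data $(\tilde\rho,\tilde d)$.

Finally, (7) gives
$$T^i_s=d_s^i(\eta)-\tau_i(r_s^i-r_0^i+\bar\gamma_s)+o(1).$$
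Hence $\tilde d=d(\eta)+o(1)$ and, by (8), $\tilde\rho=\rho(\eta)+o(1)$. So $(\tilde\rho,\tilde d)$ eventually belongs to the open set $\mathcal N$, a contradiction. $\square$

**Theorem 4.2** *Let $l\ge2$, and fix utilities and partitions satisfying (U) and (V). The following statements are equivalent:*

1) *an equilibrium exists for Lebesgue almost every $e\in X^I$;*

2) *an equilibrium exists for a dense set of $e\in X^I$;*

3) *every cell of every agent has at most $l$ states, or (H) holds.*

*Proof* Theorem 4.1 and Proposition 4.1 show that 3) implies 1). Clearly 1) implies 2).

Assume 2), and suppose that some cell has more than $l$ states. We prove (H). Choose a set $F$ of $l$ states in that cell, and put $J=J(F)$. Both $J$ and $I\setminus J$ are nonempty.

If $\mathcal N$ were nonempty for some $(\bar p,W_1,\dots,W_n)$, we could apply Proposition 4.2 to a closed ball in $O$. This would give an open set of endowments without equilibrium. So Theorem 3.1 yields, for every normalized $\bar p$ and all wealths,
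$$\sum_{i\notin J}\tau_i(W_i)\big(b^i(W_i)-b^j(W_j)\big)=0\qquad(j\in J).\tag{10}$$

Fix $\bar p$. The wealths vary independently, so (10) shows that the functions $b^j$, $j\in J$, all equal one constant vector $b$. It then shows that each summand is constant. Thus, for every $i\in I$, there is a vector $a^i$ such that
$$\tau_i(W)\big(b^i(W)-b\big)=a^i\qquad(W>0).$$
Since $1/\tau_i=-\partial\log\lambda_i/\partial W$, the vector
$$\xi^i(\bar p,W)-Wb+a^i\log\lambda_i(W)$$
does not depend on $W$.

Let $W\downarrow0$. Then $\xi^i(\bar p,W)\to0$. Also $\lambda_i(W)\to\infty$, because $\lambda_i$ is the derivative of the concave function $W\mapsto u^i(\xi^i(\bar p,W))$, which tends to $-\infty$. Hence $a^i=0$ and $\xi^i(\bar p,W)=Wb$. By homogeneity of demand, (H) holds. $\square$

For small risks, equilibria become rare as the number of large cells grows.

**Corollary 4.1** *Assume (U), with $n=2$ and $\mu_1=\dots=\mu_m$. Suppose that agent 2 verifies every state and that agent 1 has $N$ cells of $k>l$ states each. Fix $(\bar p,W_1,W_2)$ at which $b^1\ne b^2$. Let $P_N(\delta)$ be the proportion, in outer Lebesgue measure, of the cube $\{e:|e^i_{sh}-\bar x^i_h|\le\delta\}$ for which an equilibrium exists. Then there is $\theta\in(0,1)$, independent of $N$, such that*
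$$\limsup_{\delta\downarrow0}P_N(\delta)\le\theta^N.$$

*Proof* Here $\mathcal K(Z)=\{(t,-t):t\in K_1(Z)\}$, so (1) splits into $N$ copies of the problem for one cell. Let $O_1\subset\mathbb R^{2lk}$ be the set of shocks in one cell whose data lie in the set $\mathcal N$ of that problem.

The set $O_1$ is open, and it is nonempty by Theorem 3.1 with $v=b^1-b^2$. It is invariant under positive scalars, since (1) is homogeneous. So it occupies a proportion at least $1-\theta$ of $[-1,1]^{2lk}$, for some $\theta\in(0,1)$.

If the shocks in at least one cell lie in $O_1$, then $\eta\in O$. Hence $O$ occupies a proportion at least $1-\theta^N$ of the cube of all shocks. Approximate this part of the cube from inside by compact sets and apply Proposition 4.2. $\square$

## 5. Concluding Remarks

Under (U) and (V), the economy with the delivery map of [11] always has an adherent equilibrium. At the one constructed here, the delivery conditions can fail only for bundles promised in states whose normalized prices lie on the boundary of the convex hull of their cell's prices. This relaxation cannot be removed by a genericity argument once a cell has more states than goods and spot preferences are not identical and homothetic.

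We have not classified economies with different priors, or with states that nobody verifies. We also leave open whether the conclusion of Corollary 4.1 has an analogue for a single cell of growing size.
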